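# The Implicit Bias of Gradient Descent on Separable Data without a Tail Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on linearly separable data with a general decreasing loss, assuming neither convexity nor any particular tail. We bound the distance from the iterates to the max-margin line by two lengths computed from the loss. One bound holds for every dataset, and a smaller one holds for almost every dataset. For exponential tails they reduce to the $O(\log\log t)$ and $O(1)$ residuals of Soudry et al. (2018). We also prove matching lower bounds, which apply to every convex loss that has the max-margin bias and to every dataset outside an explicit exceptional class. This yields necessary and sufficient conditions on a convex loss for each conclusion of the original theorem. For Lipschitz losses, the upper bounds hold at every stepsize, and with momentum and mini-batches.

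## 1. Introduction

When a model can fit its training set in many ways, the optimization algorithm decides which fit is returned. Soudry et al. (2018) made this precise for linear classifiers on separable data. Their main theorem states that gradient descent with a small stepsize satisfies
$$w(t)=\hat w\log t+O(\log\log t),\tag{1}$$
where $\hat w$ is the hard margin SVM solution, and that the error term is bounded for almost every dataset. The theorem requires a *tight exponential tail*: after rescaling, the derivative of the loss must equal $-e^{-u}$ up to an exponentially small relative error.

What remains of this statement if the tail assumption is dropped? The answer has to depend on the loss, since polynomial tails can lead to a different direction (Nacson et al., 2019a; Ji et al., 2020). The extensions known to us impose regularity or convexity on the loss, and they do not determine the size of the error term for a general loss.

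We show that the error is governed by the distance over which the derivative of the loss falls by half. The iterates stay within a constant multiple of this distance from the max-margin line for almost every dataset. A second length, larger by at most a logarithmic factor, covers all datasets. No regularity of the tail is needed, and for convex losses neither length can be improved.

## 2. Main Results

We absorb the labels into the data points $x_1,\dots,x_N\in\mathbb R^d$ and minimize $\mathcal L(w)=\sum_n\ell(x_n^\top w)$.

**Assumption 1.** Some $w$ satisfies $x_n^\top w>0$ for all $n$.

**Assumption 2.** The function $g=-\ell'$ is continuous and positive, $\ell(u)\to0$ and $g(u)\to0$ as $u\to\infty$, and $\liminf_{u\to-\infty}g(u)>0$.

These are the first two assumptions of Soudry et al., without their smoothness requirement, and they are in force throughout. Gradient descent starts at an arbitrary $w(0)$ and iterates
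$$w(t+1)=w(t)+\eta\sum_{n=1}^N g\big(x_n^\top w(t)\big)x_n .\tag{2}$$
We call a run *stable* if $\sup_t\mathcal L(w(t))<\infty$, or equivalently if all margins $x_n^\top w(t)$ are bounded below. The loss need not decrease monotonically. Stability is our only condition on the stepsize.

**Lemma 1.** *A run is stable if either (a) $\ell$ is $\beta$-smooth and $\eta<2\beta^{-1}\sigma_{\max}^{-2}(X)$, where $X$ is the data matrix, or (b) $g$ is bounded and $\eta>0$ is arbitrary.*

Let $\hat w=\arg\min\{\|w\|^2: x_n^\top w\ge1\ \forall n\}$, and let $\mathcal S=\{n:x_n^\top\hat w=1\}$ index the support vectors. A *dual solution* is a vector $\alpha\ge0$ with $\hat w=\sum_{n\in\mathcal S}\alpha_nx_n$. One exists by the KKT conditions. The dataset is *non-degenerate* if some dual solution is positive on all of $\mathcal S$, and *degenerate* otherwise. Almost every separable dataset is non-degenerate (Soudry et al., 2018, Appendix B).

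We split the iterates as
$$w(t)=m(t)\,\hat w+\rho(t),\qquad \rho(t)\perp\hat w .\tag{3}$$
The role of $\log t$ is played by $\phi=\tau^{-1}$, where $\tau(u)=\int_0^u dv/g(v)$. The residual is controlled by the following two quantities.

**Definition 2.** Let $\bar g(u)=\sup_{v\ge u}g(v)$, so that $\bar g=g$ for a convex loss. The *halving length* and the *drift length* of the loss up to level $U$ are
$$h(U)=\min\Big\{\lambda\ge1:\ \bar g(u+\lambda)\le\tfrac12g(u)\ \text{ for all }0\le u<U-\lambda\Big\},$$
$$H(U)=\min\Big\{\lambda\ge h(U):\ \int_0^{(U-\lambda)_+}\frac{\bar g(u+\lambda)}{\bar g(u)}\,du\le\lambda\Big\}.$$

Both are non-decreasing and at most $\max\{1,U\}$. Appendix A.1 shows that for $U\ge1$,
$$h(U)\le H(U)\le h(U)\log_2\frac{2U}{h(U)}.\tag{4}$$

Our main result is the following.

**Theorem 3.** *For every dataset, every loss and every stable run, $m(t)$ increases to infinity, and there is a constant $C$ such that for all $t$:*

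*(a) $\|\rho(t)\|\le C\,H(m(t))$;*

*(b) $\|\rho(t)\|\le C\,h(m(t))$ if the dataset is non-degenerate;*

*(c) $0\le m(t)-\min_nx_n^\top w(t)\le C\,h(m(t))$;*

*(d) $|m(t)-\phi(t)|\le C\,h(\max\{m(t),\phi(t)\})$.*

*In particular, if $h(U)=o(U)$, then $m(t)\sim\phi(t)$,*
$$w(t)=\hat w\,\phi(t)+O\big(H(2\phi(t))\big),\qquad \frac{w(t)}{\|w(t)\|}\to\frac{\hat w}{\|\hat w\|},$$
*and $H$ can be replaced by $h$ for almost every dataset.*

We write $A\asymp B$ when $A/B$ lies between two positive constants. A tight exponential tail has $g(u)\asymp e^{-u}$ on $[0,\infty)$. This alone gives $h=O(1)$, $H(U)=O(\log U)$ and $\phi(t)=\log t+O(1)$. So Theorem 3 and Lemma 1(a) contain the main theorem of Soudry et al.

**Proof Sketch (complete proof in Appendix A).** A point whose margin exceeds the smallest margin by $k$ halving lengths receives a fraction $O(2^{-k})$ of the update. Gradient descent therefore acts like a perceptron that selects the worst point up to an error of order $h$. We track the distance from $\rho(t)$ to the polyhedron of residuals for which all margins are at least $m(t)$. Up to errors of total size $O(h)$, this distance cannot grow once it exceeds a constant multiple of $h$. This controls $\rho(t)$ along the support vectors with positive dual variables. The non-support vectors contribute $O(h)$ in total, and a second perceptron argument shows that the remaining support vectors contribute $O(H)$.

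**Matching Lower Bounds.** Some datasets, such as a single point, have a bounded residual for every loss and must be excluded from a lower bound. Call a dataset *$\kappa$-balanced* if some dual solution satisfies $\alpha_n\le\kappa\alpha_{n'}$ for all $n,n'\in\mathcal S$. A degenerate dataset is not $\kappa$-balanced for any $\kappa$.

A dataset is $1$-balanced exactly when $\hat w$ is parallel to $\sum_{k\in\mathcal S}x_k$. This forces $(x_n-x_{n'})^\top\sum_{k\in\mathcal S}x_k=0$ for $n,n'\in\mathcal S$. So the $1$-balanced datasets with at least two support vectors have measure zero.

**Theorem 4.** *Suppose that $\bar g\le\kappa g$ on $[0,\infty)$, which holds with $\kappa=1$ for every convex loss. Suppose also that $h(U)=o(U)$, or that all data points are support vectors. If the dataset is not $\kappa$-balanced, then every stable run satisfies*
$$1+\max_{s\le t}\|\rho(s)\|\ \asymp\ \begin{cases}h(m(t))&\text{if the dataset is non-degenerate,}\\ H(m(t))&\text{if it is degenerate.}\end{cases}$$

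Together, the two theorems identify the convex losses for which each form of the max-margin bias holds.

**Corollary 5.** *Let $\ell$ be convex. In each row, the conclusion holds for all stable runs on the stated datasets if and only if the condition holds.*

| | Conclusion | Datasets | Condition on $[0,\infty)$ |
|---|---|---|---|
| (i) | $w(t)$ converges in direction to $\hat w$ | all | $h(U)=o(U)$ |
| (ii) | $w(t)=\hat w\phi(t)+O(1)$ | non-degenerate | $g(u+\lambda)\le g(u)/2$ for some $\lambda>0$ and all $u$ |
| (iii) | $w(t)=\hat w\phi(t)+O(1)$ | all | $\int_0^\infty \frac{g(u+\lambda)}{g(u)}du<\infty$ for some $\lambda>0$ |
| (iv) | $w(t)=\hat w\log t+O(1)$ | non-degenerate | $\log g(u)=-u+O(1)$ |
| (v) | $w(t)=\hat w\log t+O(\log\log t)$ | all | $\log g(u)=-u+O(\log(2+u))$ |

*The conditions in (i), (iv) and (v) are sufficient without convexity.*

**Earlier Work on Other Losses.** The closest work is that of Nacson et al. (2019a). They study tails $g=e^{-f}$ for almost all datasets, under regularity conditions on $f$, including explicit rates for $f(u)=u^\nu$ with $\nu>1/4$. The time scale $\dot\phi=g(\phi)$ and the length $1/f'$ appear in their analysis. The halving length replaces $1/f'$ by a quantity that is meaningful for every loss.

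Rosset et al. (2004) gave a rapid decay condition under which the regularization path maximizes the margin. Ji et al. (2020) showed that, for convex losses, this path and gradient descent have the same limiting direction. Row (i) is the counterpart of those results. Our contribution is the size of the residual and the removal of convexity from the upper bounds.

**Earlier Work on Degenerate Data and Large Stepsizes.** For exponential tails, degenerate data were treated by Ji and Telgarsky (2019) and by Soudry et al. (2018, Appendix C). The latter give an expansion in iterated logarithms that is finer than Theorem 3 in that special case. Ji and Telgarsky (2021) obtained tight rates for exponential tails from a primal-dual analysis of a class of convex losses. Wu et al. (2023) allowed any stepsize for the logistic loss, on non-degenerate data spanned by the support vectors. Our proofs use Hoffman's (1952) error bound and Novikoff's (1962) perceptron argument.

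## 3. Implications: Rates of Convergence

**Corollary 6.** *For every stable run, as $t\to\infty$ and with $m=m(t)$,*
$$\left\|\frac{w(t)}{\|w(t)\|}-\frac{\hat w}{\|\hat w\|}\right\|=O\!\left(\frac{H(m)}{m}\right),\qquad \frac1{\|\hat w\|}-\frac{\min_nx_n^\top w(t)}{\|w(t)\|}=O\!\left(\frac{h(m)}{m}\right).$$
*On non-degenerate datasets, $H$ can be replaced by $h$. Under the hypotheses of Theorem 4, if the relevant length is unbounded, the bound on the direction is attained up to a constant for infinitely many $t$.*

The table gives the orders of these quantities for several tails (see Appendix C). In each row, $g$ only has to match the stated function up to constant factors for large $u$.

| $g(u)$ | $h(U)$ | $H(U)$ | $h(m)/m$ | $H(m)/m$ |
|---|---|---|---|---|
| $u^ke^{-u}$, $k\in\mathbb R$ | $1$ | $\log U$ | $\frac1{\log t}$ | $\frac{\log\log t}{\log t}$ |
| $e^{-u^\nu}$, $0<\nu<1$ | $U^{1-\nu}$ | $U^{1-\nu}\log U$ | $\frac1{\log t}$ | $\frac{\log\log t}{\log t}$ |
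| $e^{-(\log u)^p}$, $p>1$ | $\frac{U}{(\log U)^{p-1}}$ | $\frac{U\log\log U}{(\log U)^{p-1}}$ | $\frac1{(\log t)^{1-1/p}}$ | $\frac{\log\log t}{(\log t)^{1-1/p}}$ |
| $e^{-au^\nu}$, $a>0$, $\nu>1$ | $1$ | $1$ | $\frac1{(\log t)^{1/\nu}}$ | $\frac1{(\log t)^{1/\nu}}$ |

The rate bounds of Soudry et al. thus hold unchanged for every $\nu\in(0,1]$. The last row includes the probit loss, whose residual is bounded even on degenerate data.

## 4. Extensions: Momentum and Mini-Batches

The proof of Theorem 3 tolerates gradients that are evaluated at a bounded distance from the current iterate. Fix $\gamma\in[0,1)$. In each epoch, partition the data arbitrarily into non-empty batches, and for each batch $B$ update
$$v\leftarrow\gamma v+\eta\sum_{n\in B}g(x_n^\top y)\,x_n,\qquad w\leftarrow w+v .$$
Here $y=w$ (heavy ball) or $y=w+\gamma v$ (Nesterov), and initially $v=0$.

**Corollary 7.** *Let $g$ be bounded and $\eta>0$ arbitrary, and let $w(t)$ be the iterate after $t$ epochs. Then $m(t)\to\infty$, and bounds (a)–(d) of Theorem 3 hold.*

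For tight exponential tails and small stepsizes, results of this kind are due to Nacson et al. (2019b) and Wang et al. (2022). They also treat sampling with replacement, which we do not.

## 5. Summary

1. The main theorem of Soudry et al. is a special case of a bound that needs no tail assumption and no convexity. The residual is $O(H)$ on all datasets and $O(h)$ on almost all.
2. For convex losses with the max-margin bias, these are the exact orders of the running maximum of the residual, unless $\hat w$ is parallel to the sum of the support vectors.
3. Among convex losses, expansion (1) holds exactly when $-\ell'(u)$ is within polynomial factors of $e^{-u}$. Its bounded-residual form holds exactly when $-\ell'(u)$ is within constant factors of $e^{-u}$.

When $\bar g/g$ is unbounded, we prove only the upper bounds. Our constants depend on the dataset and the run, and we make no claim of uniformity over datasets.

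# Appendix

Throughout, $R=\max_n\|x_n\|$. The positive constants $c,C$ may change from line to line. They may depend on the data, the loss and the run, but not on time or on the level $U$.

## A. Proof of Lemma 1 and Theorem 3

### A.1 Auxiliary facts

**Projections.** Let $p,p'$ be the projections of $y,y'$ onto a closed convex set, at distances $d,d'$. Since $(y'-p')^\top(p'-p)\ge0$ and $(y'-p')^\top(p-y)\ge-d'd$,
$$d'(d'-d)\le(y'-p')^\top(y'-y).\tag{5}$$

**Hoffman's bound** (Hoffman, 1952). For every matrix $A$ there is a constant $C_A$ such that $\operatorname{dist}(y,\{p:Ap\le b\})\le C_A\|(Ay-b)_+\|_\infty$ for all $y$, and for all $b$ for which the polyhedron is non-empty.

**Support vectors.** Let $\mathcal S_+$ be the set of indices at which some dual solution is positive, and let $\mathcal S_0=\mathcal S\setminus\mathcal S_+$. By averaging, we fix a dual solution $\alpha$ that is positive on all of $\mathcal S_+$. The dataset is thus degenerate exactly when $\mathcal S_0\ne\emptyset$.

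Let $P$ be the orthogonal projection onto $\operatorname{span}\{x_n:n\in\mathcal S_+\}$ and let $\bar P=I-P$, so that $\bar P\hat w=0$. There is a vector $q$ with
$$q=\bar Pq,\qquad q^\top x_n\ge1\quad\text{for all }n\in\mathcal S_0 .\tag{6}$$
Otherwise $0$ would lie in the convex hull of $\{\bar Px_n:n\in\mathcal S_0\}$. We would then have $\sum_{\mathcal S_0}\zeta_nx_n=\sum_{\mathcal S_+}\zeta'_nx_n$ for some non-zero $\zeta\ge0$ and some $\zeta'$. For small $\varepsilon>0$, the vector $\alpha+\varepsilon(\zeta-\zeta')$ would be a dual solution that is positive somewhere on $\mathcal S_0$, a contradiction.

**The two lengths.** The minima in Definition 2 exist by continuity. The defining inequalities persist if $\lambda$ increases, if $U$ decreases, or if both increase by the same amount. Hence $h$ and $H$ are non-decreasing and $1$-Lipschitz.

Let $h=h(U)$ and $0\le u<v\le U$. Applying the halving inequality $\lceil(v-u)/h\rceil-1$ times gives
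$$\bar g(v)\le2^{1-(v-u)/h}\,\bar g(u),\quad\text{where }\bar g(u)\text{ can be replaced by }g(u)\text{ if }v-u>h .\tag{7}$$
For $\lambda=h\log_2(2U/h)$, the integral in Definition 2 is therefore at most $U2^{1-\lambda/h}=h\le\lambda$. This proves (4). Integrating $2/g(v)\le1/g(v+h)$ gives
$$\tau\big((u-h)_+\big)\le\tfrac12\tau(u)\qquad(0\le u\le U).\tag{8}$$

**Descent sequences.** We call $z(t)$ a *descent sequence* if, for some constants $\eta,K>0$,
$$z(s+1)-z(s)=\sum_nb_n(s)x_n,\qquad b_n(s)=\eta\,g(v_n(s)),\qquad |v_n(s)-x_n^\top z(s+1)|\le K .\tag{9}$$
A run of (2) with bounded steps is a descent sequence. This includes all stable runs, and all runs when $g$ is bounded.

### A.2 Proof of Lemma 1

In case (a), $\mathcal L$ is $\beta\sigma_{\max}^2(X)$-smooth, so $\mathcal L(w(t))$ is non-increasing by the descent lemma.

We prove (b) for any descent sequence. Let $d_s$ be the distance from $z(s)$ to the cone $\{w:x_n^\top w\ge0\ \forall n\}$. Suppose $d=d_{s+1}>0$. Let $p$ be the projection of $z(s+1)$ onto the cone, and let $u_n=x_n^\top z(s+1)$. By (5),
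$$d\,(d-d_s)\le\sum_nb_n(s)\,x_n^\top(z(s+1)-p)\le\eta\sum_ng(v_n(s))\min\{u_n,Rd\}.$$

The point $z(s+1)-(\min_nu_n)\hat w$ lies in the cone, so $\min_nu_n\le-d/\|\hat w\|$. The corresponding term of the last sum is at most $-g_0d/\|\hat w\|$, where $g_0=\inf_{v\le K}g(v)>0$.

Choose $A\ge0$ with $NR\,\bar g(A)\le g_0/(2\|\hat w\|)$. The terms with $u_n\ge A+K$ total at most $g_0d/(2\|\hat w\|)$, and each other term is at most $(A+K)\sup g$. Thus $d(d-d_s)\le C-cd$, which gives $d_{s+1}\le\max\{d_s,C/c\}$. The margins are at least $-Rd_s$, so they are bounded below. ∎

### A.3 Proof of Theorem 3

We prove the theorem for any descent sequence whose margins are bounded below. Define $m$ and $\rho$ from $z$ as in (3), and set
$$\mu(t)=\min_nx_n^\top z(t),\qquad\Delta_s=m(s+1)-m(s).$$

Since $1\le\hat w^\top x_n\le R\|\hat w\|$, we have $\Delta_s\asymp\sum_nb_n(s)$. The $b_n(s)$ are bounded, so we may enlarge $K$ to have $\mu\ge-K$ and $0<\Delta_s\le K$. If $m$ were bounded, the $b_n(s)$ would be summable and $z$ would be bounded, and then (9) would keep $b_n(s)$ away from zero. Hence $m(t)\uparrow\infty$.

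Since $\sum_n\alpha_n=\|\hat w\|^2$, the number $m(t)$ is a weighted average of margins. So $\mu(t)\le m(t)$.

Fix $t_0\ge1$ with $m(t_0)\ge1$. As $h\ge1$, finitely many times can be absorbed into $C$. Fix $T\ge2t_0$ and any $U\ge m(T)$, and write $h=h(U)$. Below, $t_0\le s<T$ and $t_0\le t\le T$. When discussing step $s$, we write $u_n=x_n^\top z(s+1)$, and $m,\mu,\rho$ without an argument refer to time $s+1$.

**Step 1: the weights.** Let $n_*$ attain the smallest margin $\mu$, and let $a=\max\{v_{n_*}(s),0\}$. Then $0\le a\le\mu+K$. Since $v_{n_*}(s)\ge-2K$ and $g$ is bounded away from zero on $[-2K,0]$, we have $g(a)\le C\Delta_s$. We claim that
$$b_n(s)\le C\Delta_s\,2^{-(\min\{u_n,U\}-\mu)/h}.\tag{10}$$
If $\min\{u_n,U\}-\mu\le h+2K$, this follows from $b_n(s)\le C\Delta_s$. Otherwise, $v=\min\{u_n,U\}-K$ satisfies $a+h<v\le U$. Then $b_n(s)\le\eta\bar g(v)\le\eta2^{1-(v-a)/h}g(a)$ by (7), and (10) follows.

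Since $a\le m(s+1)+K\le m(s)+2K$, the halving inequality at $a$ also gives
$$\bar g(u)\le C\Delta_s\quad\text{for all }u\ge m(s)+h+2K,\quad\text{provided }m(s+1)+h+K<U.\tag{11}$$

Let $\epsilon_s=\sum_{n:u_n>U}b_n(s)$. By (10), $\mu\le m$ and $\Delta_s\le K$,
$$\sum_s\epsilon_s\le C\sum_s\Delta_s2^{-(U-m(s+1))/h}\le C\int_{-\infty}^U2^{-(U-x)/h}dx\le Ch.\tag{12}$$

**Step 2: the smallest margin.** For $r\ge0$ define
$$F(r)=\{p\perp\hat w:\ x_n^\top(r\hat w+p)\ge r\ \ \forall n\}.$$
These polyhedra contain $0$ and increase with $r$, because $x_n^\top\hat w\ge1$. For any $p\in F(m)$,
$$x_n^\top(\rho-p)\le u_n-m=(u_n-\mu)-(m-\mu).$$
Taking $n=n_*$ shows that $m-\mu\le R\|\rho-p\|$. Since $\rho-p\perp\hat w$,
$$\begin{aligned}(\rho-p)^\top(\rho(s+1)-\rho(s))&=\sum_nb_n(s)\,x_n^\top(\rho-p)\\&\le\sum_{n:u_n\le U}b_n(s)\big[(u_n-\mu)-(m-\mu)\big]+R\|\rho-p\|\epsilon_s\\&\le\big[Ch-c(m-\mu)\big]\Delta_s+2R\|\rho-p\|\epsilon_s.\end{aligned}\tag{13}$$
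The last line uses (10), the bound $x2^{-x/h}\le h$, and $\sum_{n:u_n\le U}b_n(s)\ge c\Delta_s-\epsilon_s$.

Let $d_t=\operatorname{dist}(\rho(t),F(m(t)))$. The vector $\rho$ violates the constraints of $F(m)$ by at most $m-\mu$, so Hoffman's bound gives $d_{s+1}\le C(m-\mu)$. Also $\operatorname{dist}(\rho(s),F(m))\le d_s$, because the polyhedra increase. Taking $p$ to be the projection of $\rho$ onto $F(m)$, we get from (5) and (13) that
$$d_{s+1}(d_{s+1}-d_s)\le(Ch-c\,d_{s+1})\Delta_s+2R\,d_{s+1}\epsilon_s .$$
Hence $d_{s+1}\le\max\{Ch,\ d_s+2R\epsilon_s\}$. With (12), this gives
$$m(t)-\mu(t)\le Rd_t\le Ch.\tag{14}$$
Taking $t=T$ and $U=m(T)$ proves (c).

**Step 3: the non-support vectors.** Suppose there are any, and let $\theta=\min_{n\notin\mathcal S}x_n^\top\hat w>1$ and $\delta=(\theta-1)/(2R)$. Applying (5) to the set $\{0\}$ and (13) with $p=0$ gives
$$\|\rho(s+1)\|\le\max\{Ch/\delta,\ \|\rho(s)\|+\delta\Delta_s+2R\epsilon_s\}.$$
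So $\|\rho(t)\|\le\delta m(t)+Ch$. For $n\notin\mathcal S$ it follows that $u_n-\mu\ge u_n-m\ge\frac{\theta-1}2m-Ch$. By (10) and (12),
$$\sum_s\sum_{n\notin\mathcal S}b_n(s)\le\sum_s\epsilon_s+C\int_0^\infty2^{-(\theta-1)x/(2h)}dx\le Ch.\tag{15}$$

**Step 4: non-degenerate data.** For $n\in\mathcal S_+$, (14) gives $x_n^\top\rho(t)\ge-Ch$. Also $\sum_{\mathcal S_+}\alpha_nx_n^\top\rho(t)=\hat w^\top\rho(t)=0$, with all $\alpha_n>0$. So $|x_n^\top\rho(t)|\le Ch$ on $\mathcal S_+$, and hence $\|P\rho(t)\|\le Ch$. Since $\bar P\rho(t)=\bar Pz(t)$, (15) yields
$$\rho(t)=\sum_{s=t_0}^{t-1}\sum_{n\in\mathcal S_0}b_n(s)\bar Px_n+O(h).\tag{16}$$
When $\mathcal S_0=\emptyset$, taking $t=T$ and $U=m(T)$ proves (b).

**Step 5: degenerate data.** Let $\lambda=H(U)\ge h$. Call a pair $(s,n)$ with $n\in\mathcal S_0$ *light* if $x_n^\top\rho(s+1)>\lambda+h+3K$, and *heavy* otherwise.

Consider a light pair with $m(s+1)+h+2K\le U-\lambda$, and let
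$$I_s=[m(s)+h+2K,\ m(s+1)+h+2K].$$
For $u\in I_s$ we have $v_n(s)\ge u+\lambda$, and (11) gives $\bar g(u)\le C\Delta_s$. Thus $b_n(s)\le C\Delta_s\,\bar g(u+\lambda)/\bar g(u)$. Averaging over $I_s$,
$$b_n(s)\le C\int_{I_s}\frac{\bar g(u+\lambda)}{\bar g(u)}du .$$
These intervals lie in $[0,U-\lambda]$ and have disjoint interiors. By Definition 2, the pairs considered have total weight at most $C\lambda$. The remaining steps have $\sum\Delta_s\le\lambda+h+3K$. So the total weight of all light pairs is at most $C\lambda$.

Let $\xi(t)$ be the part of the sum in (16) that comes from heavy pairs, and let $M$ be their total weight up to time $T$. Then $\rho(t)=\xi(t)+O(\lambda)$, so $x_n^\top\xi(s+1)\le C\lambda$ for every heavy pair. Using $\xi=\bar P\xi$ and (6),
$$\|\xi(T)\|^2\le2\sum_s\xi(s+1)^\top\big(\xi(s+1)-\xi(s)\big)\le C\lambda M\le C\lambda\,q^\top\xi(T).$$
Therefore $\|\xi(T)\|\le C\lambda$. Taking $U=m(T)$ proves (a).

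**Step 6: the time scale.** Take $U=\max\{m(T),\phi(T)\}$. By (9) and (14), there is a constant $C_1\ge m(t_0)$ with $\Delta_s\le C\bar g(m(s+1)-C_1h)$. If $x\in[m(s),m(s+1)]$ and $u=x-(C_1+1)h\ge0$, then $\Delta_s\le C\bar g(u+h)\le Cg(u)$. Integrating $1/g(u)\le C/\Delta_s$ over $x$ and summing over $s$,
$$\tau\big((m(T)-(C_1+1)h)_+\big)\le CT .$$
A fixed number of applications of (8) gives $\tau((m(T)-Ch)_+)\le T$. So $m(T)\le\phi(T)+Ch$.

For the other direction we may assume $\phi(T)>m(T)+h+2K$. Then (11) applies at every step, and gives $1/g(x+h+2K)\ge c/\Delta_s$ for $x\in[m(s),m(s+1)]$. Integrating and summing,
$$\tau(m(T)+h+2K)\ge c(T-t_0)\ge cT/2 .$$
By (8), $\tau((\phi(T)-jh)_+)\le2^{-j}T$ for every integer $j\ge0$. Fixing $j$ with $2^{-j}\le c/2$ gives $\phi(T)\le m(T)+Ch$. This proves (d).

If $h(U)=o(U)$, then (d) gives $m\sim\phi$ and (4) gives $H(U)=o(U)$. The last assertions of the theorem follow. ∎

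## B. Proof of Theorem 4

The upper bounds follow from Theorem 3 and monotonicity. For the lower bounds, fix $T\ge2t_0$ and write
$$U=m(T),\qquad h=h(U),\qquad D=1+\max_{s\le T}\|\rho(s)\|.$$
We keep the notation of Appendix A, now with $b_n(s)=\eta g(x_n^\top w(s))$.

### B.1 The bound $D\ge ch$

For $\varepsilon\in[0,1)$ let
$$\Gamma_\varepsilon=\Big\{\sum_nc_nx_n:\ \tfrac{1-\varepsilon}\kappa\le c_n\le1\ \ (n\in\mathcal S),\quad 0\le c_n\le\varepsilon\ \ (n\notin\mathcal S)\Big\}.$$
The dataset is not $\kappa$-balanced, so the compact convex set $\Gamma_0$ misses the line $\mathbb R\hat w$. Hence some unit vector $q_1\perp\hat w$ has a positive inner product with every point of $\Gamma_0$. By compactness, the same holds on $\Gamma_\varepsilon$ for a fixed small $\varepsilon>0$. So there is $c_1>0$ such that
$$q_1^\top(\rho(s+1)-\rho(s))\ge c_1\Delta_s\tag{17}$$
whenever step $s$ is a positive multiple of a point of $\Gamma_\varepsilon$.

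We may assume $h\ge2$. By the minimality of $h$, some $a\in[0,U-h/2)$ satisfies
$$\bar g(a+h/2)>g(a)/2\ge\bar g(a)/(2\kappa).$$
Fix an integer $k$ with $(2\kappa)^{-1/k}\ge1-\varepsilon$, and cut $[a,a+h/2]$ into $k$ equal parts. One of them, say $J=[y,y+3l]$ with $l=h/(6k)$, has $\bar g(y+3l)\ge(1-\varepsilon)\bar g(y)$. Thus
$$\frac{1-\varepsilon}\kappa\le\frac{g(u)}{\bar g(y)}\le1\qquad(u\in J).$$

Suppose that $D\le\delta l$, for a sufficiently small constant $\delta>0$. Then $l\ge1/\delta$. Consider the steps with $m(s)\in[y+l,y+2l]$. They all precede $T$.

At these steps every support margin lies in $J$, because $R\delta\le1$. If there are non-support vectors, their margins are at least $\theta m(s)-R\delta l\ge\theta'm(s)$, where $\theta'=(1+\theta)/2$. For them, (7) gives
$$\frac{g(x_n^\top w(s))}{\bar g(y)}\le\frac{\bar g(\theta'm(s))}{\bar g(m(s))}\le2^{1-(\theta'-1)m(s)/h(\theta'm(s))}\le\varepsilon .$$
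The last inequality holds because the halving length is sublinear in this case and $m(s)\ge1/\delta$.

So (17) applies to all these steps. For small $\delta$ we have $l\ge\max\{m(0),2K\}$, so the steps form a consecutive block with $\sum\Delta_s\ge l-K\ge l/2$. Summing (17) gives $2D\ge c_1l/2$. This contradicts $D\le\delta l$ when $\delta<c_1/4$. Hence $D>\delta h/(6k)$.

### B.2 The bound $D\ge cH(U)$ for degenerate data

Fix $n\in\mathcal S_0$. The vector $q$ in (6) is orthogonal to $\hat w$ and to the points of $\mathcal S_+$. By (15) and B.1,
$$\sum_{s=t_0}^{T-1}b_n(s)\le q^\top(\rho(T)-\rho(t_0))+Ch\le CD.\tag{18}$$

If $m(s)\ge RD$, all margins at time $s$ are at least $m(s)-RD\ge0$, and the margin of $x_n$ is at most $m(s)+RD$. Hence $\Delta_s\le C\bar g(m(s)-RD)$ and $b_n(s)\ge(\eta/\kappa)\,\bar g(m(s)+RD)$.

Let $\lambda\ge2RD+K$. For $x\in[m(s),m(s+1)]$ and $u=x-K-RD$, these bounds give
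$$\frac{\bar g(u+\lambda)}{\bar g(u)}\le\frac{\bar g(m(s)+RD)}{\bar g(m(s)-RD)}\le\frac{C\,b_n(s)}{\Delta_s}.$$
Every $u\in[m(t_0),U-\lambda]$ arises in this way from a step $t_0\le s<T$ with $m(s)\ge RD$. Integrating and using (18),
$$\int_0^{(U-\lambda)_+}\frac{\bar g(u+\lambda)}{\bar g(u)}du\le m(t_0)+CD .$$
Take $\lambda=C'D$ with $C'$ large. Then the right side is at most $\lambda$, and $\lambda\ge h$ by B.1. So $H(U)\le C'D$. ∎

## C. Proof of the Corollaries and Calculation of Rates

### C.1 Proof of Corollary 5

For a convex loss, condition (ii) says that $h$ is bounded. We claim that condition (iii) says that $H$ is bounded.

If $H\le\lambda$ everywhere, letting $U\to\infty$ in Definition 2 gives (iii). Conversely, suppose the integral in (iii) equals $I<\infty$. If $g(a+\lambda')>g(a)/2$ with $a\ge0$ and $\lambda'>\lambda$, the integrand exceeds $1/2$ on $[a,a+\lambda'-\lambda]$, so $\lambda'\le\lambda+2I$. Thus $h$ is bounded, and $H\le\max\{\sup h,\lambda,I\}$.

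*Sufficiency.* Rows (i)–(iii) now follow from Theorem 3. In rows (iv) and (v), with or without convexity, the estimate for $\log g(u)$ passes to $\log\bar g(u)$ and, for large $u$, to $-\log\tau(u)$.

- In row (iv), this gives $h=O(1)$ and $\phi(t)=\log t+O(1)$.
- In row (v), it gives $\bar g(u+\lambda)/g(u)\le(2+U)^Ce^{-\lambda}$ for $0\le u\le U-\lambda$. Hence $H(U)=O(\log U)$ and $\phi(t)=\log t+O(\log\log t)$.

Theorem 3 gives the conclusion in both cases.

*Necessity.* We use the datasets $\{(1,0),(0,2)\}$ and $\{(1,0),(1,1)\}$, whose unique dual solutions are $(1,\frac14)$ and $(1,0)$. In both, every point is a support vector. Every run is stable, since all inner products are non-negative and so the margins increase. The first dataset is non-degenerate and not $1$-balanced. The second is degenerate.

Theorem 4 converts a bound on $\rho(t)$ into a bound on $h(m(t))$ for the first dataset, and on $H(m(t))$ for the second. These bounds extend to all levels, since $m(t)\to\infty$ with bounded increments. This proves (i)–(iii).

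It also gives $h=O(1)$ in row (iv) and $h(U)=O(\log U)$ in row (v). By Theorem 3(d), $\phi(t)-\log t$ is then $O(1)$ or $O(\log\log t)$, respectively. So $\log\tau(u)-u$ is $O(1)$ or $O(\log u)$. Finally, the monotonicity of $g$ and (8) give, for $u\ge1$,
$$\frac1{\tau(u+1)}\le g(u)\le\frac{h(u)}{\tau(u)-\tau(u-h(u))}\le\frac{2h(u)}{\tau(u)} .$$
Taking logarithms yields the stated conditions. ∎

### C.2 Proof of Corollary 6

For large $t$, the angle between $w(t)$ and $\hat w$ is acute, and its tangent $\|\rho\|/(m\|\hat w\|)$ is bounded. So the distance between the two directions is $\asymp\|\rho\|/m$. The claims about the direction follow from Theorems 3 and 4. For the lower bound, take the times at which $\|\rho\|$ attains its running maximum.

For the margin, (4) gives $H(m)^2\le Cm\,h(m)$. Hence
$$\|w(t)\|\le m\|\hat w\|+\frac{\|\rho\|^2}{2m\|\hat w\|}\le m\|\hat w\|+Ch(m).$$
The margin gap equals $(\|w(t)\|-\mu(t)\|\hat w\|)/(\|w(t)\|\,\|\hat w\|)$, which is $O(h(m)/m)$ by Theorem 3(c). ∎

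### C.3 The table of rates

In the first three rows we can write $g\asymp e^{-f}$ on $[0,\infty)$ with $f'\asymp\omega$. Here $\omega$ is positive and non-increasing, $\omega(U/2)=O(\omega(U))$ and $U\omega(U)\to\infty$. For large $u$, $\omega(u)$ equals $1$, $u^{\nu-1}$ and $(\log u)^{p-1}/u$, respectively.

Then $\bar g\asymp g$, and $\bar g(u+\lambda)/g(u)\le Ce^{-c\lambda\omega(U)}$ for $0\le u\le U-\lambda$. So $h(U)=O(1/\omega(U))$. In the other direction,
$$\bar g(u+\lambda)/\bar g(u)\ge ce^{-C\lambda\omega(U)}\qquad(U/2\le u\le U-\lambda).$$
Comparing this with (7) at $u=U/2$ and $v=U$ gives $h(U)\asymp1/\omega(U)$. Inserting it into Definition 2 gives $H\ge c(U/2-H)e^{-CH\omega(U)}$ for $H=H(U)$. Together with (4), this yields
$$H(U)\asymp\frac{\log(U\omega(U))}{\omega(U)}.$$

In the last row, $f(u)=au^\nu$ and $f(u+\lambda)-f(u)\ge a\max\{\lambda^\nu,\nu\lambda u^{\nu-1}\}$. So $h$ and $H$ are bounded.

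In all four rows $\log\tau(u)\sim f(u)$ and $m(t)\sim\phi(t)$. Hence $f(m(t))\sim\log t$, which gives the last two columns.

### C.4 Proof of Corollary 7

We use the standard change of variables $z=w+\frac\gamma{1-\gamma}v$ (see, e.g., Wang et al., 2022). Each update changes $z$ by $\frac\eta{1-\gamma}\sum_{n\in B}g(x_n^\top y)x_n$.

Since $g$ is bounded, so is $v$. An epoch has at most $N$ updates, so all the points $w,y,z$ of one epoch lie within a fixed distance of each other. Each data point is used exactly once per epoch. Hence $z$, observed at the ends of epochs, satisfies (9) with stepsize $\eta/(1-\gamma)$.

By Appendix A.2 its margins are bounded below, so Appendix A.3 applies to it. The bounds transfer to $w=z+O(1)$, because $h$ and $H$ are $1$-Lipschitz and at least $1$. ∎
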